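# Minimizing a convex function by line searches without assuming that derivatives exist

Claude

*Autonomous unpublished manuscript*

Zangwill showed that successive exact line searches will minimize a function which is strictly convex and continuously differentiable. This paper removes both hypotheses and finds the cost of doing so. It is first shown by counter-example that, without differentiability, procedures which terminate on quadratics and searches along uniformly random directions can both be extremely slow. A new randomized procedure is then posed. For a Lipschitz convex function of $n$ variables with a level set of known bounded size, and from almost every starting point, it attains relative accuracy $\epsilon$ with probability at least $3/4$ in $O(n\epsilon^{-2}\log^2(n/\epsilon))$ exact searches. It sees neither derivatives nor function values. Finally, this number is proven optimal up to logarithmic factors for small $\epsilon\ge n^{-1/2}$.

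## 1. Introduction

Let $f$ be a function on Euclidean space $E^n$, $n\ge2$. A *search* from $p$ along $\xi$ replaces $p$ by $p+\lambda\xi$, where $\lambda$ minimizes $f(p+\lambda\xi)$ over all real numbers. A *line search procedure* starts each search where the last one ended. It chooses its directions, possibly at random, from the points visited so far. The point reached after $N$ searches is denoted by $p_N$. The first procedure of Powell (1964) and both procedures of Zangwill (1967) are of this kind.

Zangwill's second procedure terminates on positive definite quadratics and converges for strictly convex, continuously differentiable functions. He gave no rate. Differentiability matters because an exact search tends to stop on a ridge of $f$, from which most directions lead uphill. For example, neither coordinate search moves the point $(1,1)$ when $f=|x-y|+(x^2+y^2)/4$. We ask whether any line search procedure can overcome this jamming in polynomial time.

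We speak of an *$(L,R)$-problem* when $f$ is convex, the set $\{f\le f(p_0)\}$ lies in a given ball $B_0$ of radius $R$, and $f$ has Lipschitz constant $L$ on the concentric ball of radius $2R$. The *error* at $p$ is $f(p)-f^*$, where $f^*$ is the minimum. Relative accuracy $\epsilon$ means an error of at most $\epsilon LR$.

Section 2 gives two counter-examples. Every procedure with quadratic termination has worst-case error at least of order $N^{-1/(n-1)}$, even from a random start. Uniformly random directions can stall for a time exponential in $n$.

Section 3 shows that a random line may meet a ridge but almost never meets a sharper corner. Section 4 builds on this a procedure whose error is $O(LR\sqrt{n/N}\log(nN))$, with probability at least $3/4$, from almost every start. For $n\ge4$ such a rate is therefore incompatible with quadratic termination. The main theorem also covers convex constraints and quasi-convex functions without plateaux. Section 5 proves the lower bounds.

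For smooth convex functions, rates for searches along random directions were obtained by Stich, Müller and Gärtner (2013). For nonsmooth functions, dense or random sets of directions give stationarity in the limit (Audet and Dennis, 2006; Fasano et al., 2014; Greenstein and Hallak, 2026). We know of no earlier bound polynomial in $n$ and $1/\epsilon$ for a line search procedure on nonsmooth convex functions. Methods which evaluate $f$ at arbitrary points, and are free to move uphill, need $O(n\epsilon^{-2})$ values (Shamir, 2017). Our procedure matches that count up to logarithms.

Several ingredients are borrowed. Drori and Taylor (2020) combine exact searches with subgradient steps on nonsmooth functions, but must be supplied with a subgradient orthogonal to the line just searched. The distance argument for normalized subgradients is that of Nesterov (1984). Estimating a gradient direction from one sign is familiar from work on comparisons, such as Saha, Koren and Mansour (2021). The new step is to obtain such a sign on a ridge, using only searches, at a cost proportional to the progress it yields.

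Throughout, all searches are exact and all line minima are assumed to exist. Ties may be broken by any measurable rule that does not anticipate later random choices. The letters $C$ and $c$ denote positive absolute constants, and $|\cdot|$ is the Euclidean norm.

## 2. Jamming of earlier procedures

We shall use the following fact. If $a$ is uniform on the unit sphere, then for any fixed line
$$\Pr(\text{the angle between } a \text{ and the line is at most }\varphi)\le\sin^{n-1}\varphi. \tag{1}$$
Indeed, the probability is $I(\sin\varphi)/I(1)$, where $I(s)=\int_0^s u^{n-2}(1-u^2)^{-1/2}du\le s^{n-1}I(1)$.

**Theorem 1:** Let $p_0$ be uniform in the unit ball. Suppose that a line search procedure, applied to $|x|^2$, almost surely reaches the origin in finitely many searches. Then there is $\gamma>0$, depending on the procedure, with the following property. For every $N$ there is a strictly convex $(4,1)$-problem on which, with probability at least $1/2$, the error at $p_N$ is at least $\gamma N^{-1/(n-1)}$.

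PROOF: Choose $r\in(0,1)$ so that, with probability at least $3/4$, all points visited before the origin have norm greater than $r$. Put $\theta=(4N)^{-1/(n-1)}$. For a unit vector $a$ define
$$\psi(x)=|x-(a\cdot x)a|-\theta\,a\cdot x,\qquad f(x)=\max\Big\{|x|^2,\ \frac{r^2}{2}+\frac r8\psi(x)+\frac\theta8|x|^2\Big\}.$$
This is a strictly convex $(4,1)$-problem, and $f=|x|^2$ for $|x|\ge r$. Moreover $f(0)=r^2/2$ and $f(ra/2)=r^2/2-\theta r^2/32$.

Consider a fictitious run which follows $|x|^2$ until it reaches the origin, and in which no later search moves. Its first $N$ directions do not depend on $a$. Take $a$ uniformly at random. By (1), with probability at least $3/4$, each of these directions satisfies $\psi(\pm\xi)>0$. On a line through the origin in such a direction, the origin is the only minimizer of $f$.

When both events occur, the first $N$ searches on $f$ agree with the fictitious run. The error is then at least $\theta r^2/32$. This has probability at least $1/2$ on average over $a$, and hence for some $a$. Q.E.D.

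With $p_0=0$ the same proof applies to every procedure, terminating or not. Some starting points must therefore be excluded from any polynomial bound.

Random directions alone are not a cure.

**Theorem 2:** Let $n\ge7$, write $x=(y,t)$ with $t$ real, and let $f=|y|+\frac12|t-1|$. Suppose that the directions are independent and uniformly distributed, and that $|y_0|\le1/(64n)$ and $-1\le t_0\le0$. Then with probability at least $1/2$ the error remains at least $1/4$ for all $N\le2^{(n-5)/2}$.

PROOF: Write a direction as a standard normal vector $(b,\beta)$. By (1), the event $|\beta|>|b|$ has probability at most $2^{-(n-1)/2}$. It therefore occurs in the stated period with probability at most $1/4$. Run the searches on $|y|-t/2$, and discard the run from the first such direction onward.

Put $\gamma=\beta/(2|b|)$, so that $|\gamma|\le\frac12$. Let $h$ be the length of the component of $y$ orthogonal to $b$. A search minimizes $\sqrt{h^2+u^2}-\gamma u$ over $u$, so the new point has $|y'|^2=h^2/(1-\gamma^2)\le h^2(1+\frac43\gamma^2)$. Since $h$ and $\gamma$ are independent, and discarded terms count as zero,
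$$\mathbb E|y'|^2\le\Big(1-\frac1{n-1}\Big)\Big(1+\frac1{3(n-3)}\Big)|y|^2\le\Big(1-\frac1{2n}\Big)|y|^2.$$
Thus $\sum_k\mathbb E|y_k|\le4n|y_0|$. Each search changes $t$ by at most $|y|+|y'|$, so the expected total change is at most $1/8$. With probability at least $3/4$, then, $t$ never exceeds $1/2$. For $t<1$ the two functions differ by a constant, so by convexity their searches agree. Q.E.D.

## 3. Ridges and corners

In this section and the next, $f$ may take the value $+\infty$, and we assume only:

(A) every set $\{f<\alpha\}$ is convex;

(B) if $f(y)<f(x)<\infty$, then $f<f(x)$ at every point strictly between $x$ and $y$.

These hold for convex functions and for strictly increasing transforms of them.

For a non-optimal point $x$ of finite value, let $D(x)=\{f<f(x)\}$, and define the closed convex cone
$$G(x)=\{g:\ g\cdot(y-x)\le0\text{ for all }y\in D(x)\}.$$
By (B), every $y$ with $f(y)=f(x)$ lies in the closure of $D(x)$. Hence
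$$g\cdot(y-x)\le0\quad\text{whenever } g\in G(x)\text{ and } f(y)\le f(x). \tag{2}$$

Call $x$ a *corner* if $G(x)$ contains three linearly independent vectors. A point at which a convex function is differentiable is not a corner. For finite convex functions the next theorem follows from classical results (Anderson and Klee, 1952; Zajíček, 1979). We give a proof under (A) and (B).

**Theorem 3:** The corners form a set of measure zero. For every point $p$ and almost every $\xi$, the line through $p$ along $\xi$ contains no corner other than possibly $p$.

PROOF: There are no corners if $n=2$, so let $n\ge3$. For a linearly independent triple $a=(a_1,a_2,a_3)$, let $P_a$ be the plane of vectors in its span which are orthogonal to $a_1+a_2+a_3$. For a unit vector $\xi\in P_a$, the numbers $a_i\cdot\xi$ have sum zero and are not all zero. Therefore
$$\gamma(a)=\tfrac12\min_{\xi\in P_a,\ |\xi|=1}\ \max_i\,a_i\cdot\xi$$
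is positive. It is also continuous in $a$.

Let $\Sigma_a$ consist of those $x$ for which $G(x)$ contains a vector within $\gamma(a)$ of each $a_i$. Every corner belongs to some $\Sigma_a$ with $a$ rational.

Take distinct $x,y\in\Sigma_a$, labelled so that $f(y)\le f(x)$. By (2), the unit vector $\xi=(y-x)/|y-x|$ satisfies $\max_i a_i\cdot\xi\le\gamma(a)$. The unit vectors satisfying this inequality form a compact set disjoint from $P_a$. Hence orthogonal projection onto $P_a^\perp$ is one-to-one on $\Sigma_a$ and has a Lipschitz inverse.

Thus $\Sigma_a$ is a Lipschitz image of a subset of $E^{n-2}$. The set $\{\lambda(x-p):x\in\Sigma_a,\ \lambda\text{ real}\}$ is then a locally Lipschitz image of a subset of $E^{n-1}$. Both sets have measure zero in $E^n$, and there are countably many rational triples. Q.E.D.

Away from corners, the outcome of a search is governed by two signs.

**Theorem 4:** Let $y$ have finite value and not be a corner. Suppose that $D(y)$ contains a ball with centre $z$ and radius $\epsilon$. Then $G(y)$ is generated by two unit vectors $g_1,g_2$, possibly equal, and
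$$g_i\cdot(y-z)\ge\epsilon. \tag{3}$$
If $y$ minimizes $f$ along $\xi$, then $(g_1\cdot\xi)(g_2\cdot\xi)\le0$. If neither $g_i\cdot\xi$ vanishes, a search from $y$ along $\xi$ gives
$$\operatorname{sign}\lambda=-\tfrac12\big[\operatorname{sign}(g_1\cdot\xi)+\operatorname{sign}(g_2\cdot\xi)\big]. \tag{4}$$

PROOF: Separating $y$ from $D(y)$ shows that $G(y)\ne\{0\}$. The ball gives $g\cdot(y-z)\ge\epsilon|g|$ on $G(y)$. So $G(y)$ is a closed pointed cone of dimension one or two, which proves the first assertion.

If $y$ minimizes $f$ along $\xi$, the line misses $D(y)$. Separating the two gives a non-zero $g\in G(y)$ with $g\cdot\xi=0$, which proves the second.

Finally, (2) gives $\lambda\,g_i\cdot\xi\le0$ for both $i$. If the two signs differ, this forces $\lambda=0$. If they agree, then $\lambda\neq0$ by the second assertion, and $\lambda$ has the opposite sign. Q.E.D.

## 4. A new procedure

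**The procedure**

Let $p_0$, a closed ball $B_0$ of radius $R$ containing $\{f\le f(p_0)\}$, and a number $\epsilon\in(0,1]$ be given. Put
$$\eta=\frac{\epsilon}{10n},\qquad U=4\log\frac1\eta .$$

*Initialization step:* Set $x=p_0$, and let $m$ be the centre of $B_0$.

*Iteration:* Draw independently a vector $b$, uniform in the unit ball, and standard normal vectors $w$ and $v$.

Step (i): Put $q=m+\eta Rb$. Search from $x$ along $q-x$, and call the result $y$.

Step (ii): Search from $y$ along $\xi=w+(q-y)/(\eta R)$. If $\lambda\ne0$, put $u=(\operatorname{sign}\lambda)w$ and go to step (iv).

Step (iii): Draw $s=\pm e^{U\zeta}$, where the sign is fair and $\zeta$ has density $\frac12e^{-|\zeta|}$. Search from $y$ along $v+s\xi$. Repeat with a fresh $s$, keeping $v$, until $\lambda\ne0$. Put $u=(\operatorname{sign}\lambda)v$.

Step (iv): Let $x$ be the point now reached. Let $m$ be the point of $B_0$ nearest to $q+\eta Ru$. Begin the next iteration.

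The point $m$ is only a point to aim at. After step (i), some hyperplane through $y$ and $q$ has all better points on one side. The next two steps push $m$ towards that side.

If $f$ is smooth at $y$, the tilted line of step (ii) produces a move, and its sign supplies the information. If there is no move, $y$ is on a ridge, and step (iii) looks for the way down within one random plane. Keeping the plane fixed is essential, because the sign obtained then does not depend on which trial succeeds. The length of the move plays no part in the analysis.

Assume that $p_0$ has finite value and is not a corner. Given the point $x$, the direction in step (i) has a density. Given everything up to the end of step (i), each direction that may be used in steps (ii) and (iii) has a density. By Theorem 3 and induction, almost surely no corner is ever visited.

For the analysis, scale so that $R=1$. Fix a ball $B$ with centre $z$ and radius $\epsilon$, and suppose that $f(p_0)>\sup_Bf$. Then $B\subset B_0$. Call an iteration *live* if $f(y)>\sup_Bf$. In a live iteration Theorem 4 applies at $y$. Let $\mathbb E'$ and $\Pr'$ be conditional on everything up to the end of step (i).

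If step (ii) does not move, then almost surely $g_1\cdot\xi$ and $g_2\cdot\xi$ have opposite signs. Let $g$ be the convex combination of $g_1$ and $g_2$ with $g\cdot\xi=0$. It is independent of $v$, and by (3),
$$g\cdot(y-z)\ge\epsilon,\qquad 0<|g|\le1. \tag{5}$$
Define the *weight* $\omega$ of the iteration to be $1/|g|$ in this case, and $1$ if step (ii) moves. Thus $\omega\ge1$. The next two theorems bound the cost of an iteration from above, and its progress from below, by multiples of its weight.

**Theorem 5:** In a live iteration, the number $J$ of searches made in step (iii) is almost surely finite. There is an event $X$, with $\Pr'(X)\le4\eta^3$, such that for every integer $N\ge1$
$$\mathbb E'\big[(2+\min\{J,N\})\,1_{X^c}\big]\le100\,U(1+\log N)\,\mathbb E'\omega .$$

PROOF: Suppose that step (iii) is entered. Put $h=g_1-g_2$ and $s_0=-(h\cdot v)/(h\cdot\xi)$. The vector $v+s_0\xi$ has the same product with $g_1$, with $g_2$, and hence with $g$. Therefore
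$$g_i\cdot(v+s\xi)=g\cdot v+(s-s_0)\,g_i\cdot\xi .$$
Since the $g_i\cdot\xi$ have opposite signs, $|g_i\cdot\xi|\le|h\cdot\xi|$. By (4), the search moves whenever
$$\Big|\frac s{s_0}-1\Big|<\frac{|g\cdot v|}{|h\cdot v|}. \tag{6}$$
Almost surely this is a non-empty open interval, so $J$ is finite.

Let $X$ be the event that step (iii) is entered and $\big|\log|s_0|\big|>U$. It is empty if $h=0$. Otherwise, under $\Pr'$,
$$s_0=-\frac{\zeta_1}{t+\zeta_2},$$
where $\zeta_1=h\cdot v/|h|$ and $\zeta_2=h\cdot w/|h|$ are independent standard normal variables, and $|t|\le|q-y|/\eta\le3/\eta$. The normal density is less than $\frac12$, so
$$\Pr{}'(X)\le e^{-U}\big(\mathbb E'|\zeta_1|+\mathbb E'|t+\zeta_2|\big)\le\eta^4(2+3/\eta)\le4\eta^3 .$$

Now fix a value of $w$ for which step (iii) is entered. Project $v$ onto the plane spanned by $g_1$ and $g_2$, and let $Z$ be the absolute cosine of the angle between this projection and $g$. The angle is uniform, so $\Pr(Z\le\alpha)\le\alpha$.

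The right side of (6) is at least $|g|Z/2$. Hence a trial succeeds if $s$ has the sign of $s_0$ and $0<\log(s/s_0)<|g|Z/3$. Outside $X$, the density of $\log|s|$ on this interval is at least $e^{-2}/(2U)$. Each trial then succeeds with probability at least $Z/(90U\omega)$. For $j\ge1$ it follows that
$$\Pr{}'(J>j,\ X^c\mid w)\le\mathbb E\,e^{-jZ/(90U\omega)}\le\frac{90U\omega}{j}.$$
Summing over $0\le j<N$ bounds the conditional mean of $\min\{J,N\}1_{X^c}$ by $1+90U\omega(1+\log N)$. Add the two searches of steps (i) and (ii), and average over $w$. Q.E.D.

**Theorem 6:** In a live iteration, let $q^+$ be the next value of $q$. Then
$$\mathbb E'|q^+-z|^2\le|q-z|^2-\eta\epsilon\,\mathbb E'\omega .$$

PROOF: Let $\phi$ be the standard normal density, let $\kappa=\sqrt{2/\pi}$, and let $M$ be the event that step (ii) moves. Put $t_i=g_i\cdot(q-y)/\eta$, so that $g_i\cdot\xi=t_i+g_i\cdot w$. The point $y$ minimizes $f$ on a line containing $q$. By Theorem 4 we may therefore number the $g_i$ so that $t_1\ge0\ge t_2$.

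We have $\mathbb E'[w\operatorname{sign}(t_i+g_i\cdot w)]=2\phi(t_i)g_i$. Hence (4) gives
$$\mathbb E'[u1_M]=-\phi(t_1)g_1-\phi(t_2)g_2 .$$
A move requires $g_1\cdot w<-t_1$ or $g_2\cdot w>-t_2$. The normal tail beyond $t\ge0$ is at most $\phi(t)/\kappa$, so $\phi(t_1)+\phi(t_2)\ge\kappa\Pr'(M)$. Using (3) and $|t|\phi(t)\le\frac14$, we obtain
$$\mathbb E'[u\cdot(z-q)1_M]=\sum_i\phi(t_i)\big[g_i\cdot(y-z)+\eta t_i\big]\ge\kappa\epsilon\Pr{}'(M)-\tfrac12\eta. \tag{7}$$

Outside $M$, the last search of step (iii) satisfies $\lambda\,g\cdot(v+s\xi)\le0$, by (2). Since $g\cdot\xi=0$, it follows that $u=-\operatorname{sign}(g\cdot v)\,v$ almost surely. Given $w$, the mean of $u$ is therefore $-\kappa g/|g|$. Also $g\cdot(q-y)=-\eta\,g\cdot w$. By (5),
$$\mathbb E'[u\cdot(z-q)\mid w]\ge\kappa\epsilon\omega-\kappa\eta\,\frac{|g\cdot w|}{|g|}.$$
The last quotient is at most the length of the projection of $w$ on the span of $g_1$ and $g_2$. That length has mean at most $1/\kappa$. Averaging over $w\notin M$ and adding (7) gives
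$$\mathbb E'[u\cdot(z-q)]\ge\kappa\epsilon\,\mathbb E'\omega-\tfrac32\eta .$$

Projection onto $B_0$ does not increase the distance from $z$. The next vector $b$ has mean zero and length at most one, and $\mathbb E'|u|^2\le2n$. Consequently
$$\mathbb E'|q^+-z|^2\le|q-z|^2-2\kappa\eta\epsilon\,\mathbb E'\omega+(2n+4)\eta^2 .$$
Here $(2n+4)\eta^2\le0.4\,\eta\epsilon$, while $\omega\ge1$ and $2\kappa>1.4$. Q.E.D.

The main result follows.

**Theorem 7:** Let $f$ satisfy (A) and (B). Let $p_0$ have finite value and not be a corner, and let $\{f\le f(p_0)\}\subset B_0$. Put
$$N=\big\lceil Cn\epsilon^{-2}\log^2(n/\epsilon)\big\rceil,$$
with $C$ sufficiently large. Then for every ball $B$ of radius $\epsilon R$,
$$\Pr\big(f(p_N)\le\sup\nolimits_Bf\big)\ge\tfrac34 .$$

PROOF: We may assume that $R=1$ and $f(p_0)>\sup_Bf$. Let the procedure run indefinitely. The live iterations form an initial segment, and the first $q$ satisfies $\mathbb E|q-z|^2\le(1-\epsilon)^2+\eta^2\le1$. Summing Theorem 6 gives
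$$\mathbb E\sum_{\text{live}}\omega\le\frac1{\eta\epsilon}=\frac{10n}{\epsilon^2}. \tag{8}$$
Since $\omega\ge1$, this also bounds the expected number of live iterations. So the probability that $X$ occurs in some live iteration is at most $4\eta^2/\epsilon\le1/100$.

Let $T$ be the sum of $(2+\min\{J,N\})1_{X^c}$ over the live iterations. By Theorem 5 and (8),
$$\mathbb E\,T\le1000\,n\epsilon^{-2}U(1+\log N)\le N/5$$
if $C$ is large enough.

Suppose that $f(p_N)>\sup_Bf$. Then every iteration begun within the first $N$ searches is live. So either $X$ occurs in a live iteration, or $T\ge N$. The probability of this is at most $1/100+1/5<1/4$. Q.E.D.

Call these $N$ searches a *run*. A run almost surely ends at a point which is not a corner, so another may be started there with the same $B_0$.

**Corollary 7.1:** Consider an $(L,R)$-problem in which $p_0$ is not a corner. This holds for almost every $p_0$, and whenever $f$ is differentiable at $p_0$.

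(a) After $j$ successive runs, the error is at most $\epsilon LR$ with probability at least $1-4^{-j}$.

(b) Let successive runs use $\epsilon=\frac12,\frac14,\frac18,\dots$. Then $f(p_N)\to f^*$ almost surely. For each $N$, with probability at least $3/4$,
$$f(p_N)-f^*\le CLR\sqrt{n/N}\,\log(nN).$$

PROOF: Centre $B$ at a minimizer, so that $\sup_Bf\le f^*+\epsilon LR$. Conditionally on the past, each run reaches this value with probability at least $3/4$, and $f$ never increases. This gives (a) and the convergence in (b).

If exactly $j$ runs are complete after $N$ searches, then $2^j\le N\le Cn4^j\log^2(n2^{j+1})$. Hence $2^{-j}\le C\sqrt{n/N}\log(nN)$. The error after $j$ runs is at most $2^{-j}LR$ with probability at least $3/4$, trivially so if $j=0$. Q.E.D.

**Corollary 7.2:** Let $f$ be a lower semicontinuous convex function, which may be $+\infty$ outside a feasible region. Suppose that $\{f\le f(p_0)\}$ lies in $B_0$ and contains a ball of radius $r$, and that $p_0$ is not a corner. For $0<\theta\le1$, a run with $\epsilon=\theta r/R$ reduces the error to at most $\theta$ times its initial value, with probability at least $3/4$.

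PROOF: Shrink the given ball by the factor $\theta$ towards a minimizer, and take the result as $B$. By convexity, $\sup_Bf\le f^*+\theta(f(p_0)-f^*)$. Q.E.D.

## 5. The number of searches required

We now show that Corollary 7.1 is nearly optimal, even among methods which may search arbitrary lines and evaluate $f$ anywhere. The hard function is a maximum of hidden linear forms, as in Nemirovski and Yudin (1983), and the proof uses the standard device of following a posterior mean. Lower bounds for exact function values have recently been given by Kerger (2026), Wu et al. (2026) and Dorn et al. (2026). Our concern is the exact search, and we claim no novelty for evaluations alone.

Three known results will be used. The first two are in Brascamp and Lieb (1976), and the third in Davidson and Szarek (2001).

(I) (Prékopa–Leindler.) If non-negative measurable functions satisfy $F(a)F'(a')\le H(\frac{a+a'}2)^2$ for all $a,a'$, then $\int F\int F'\le(\int H)^2$.

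(II) A probability density equal to $e^{-|a|^2/2}$ times a log-concave function has covariance at most the identity.

(III) For $k\le n$, all singular values of a $k\times n$ standard normal matrix lie within $\sqrt k+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$.

Call a law *truncated normal* if it has density proportional to $e^{-|a|^2/2}$ on a convex set, relative to Lebesgue measure on the affine hull of that set. This class is preserved by conditioning on a convex set of positive probability, and almost surely by conditioning on a linear image.

**Theorem 8:** Let $a$ be truncated normal.

(a) If an event $A$ has probability $e^{-\ell}>0$, then for every $k\ge3$
$$\big|\mathbb E[a\mid A]-\mathbb Ea\big|\le3\sqrt{\log k}\,(\ell+1/k).$$

(b) If $P$ is a linear map of rank at most two, then
$$\big|\mathbb E[a\mid Pa]-\mathbb Ea\big|^2\le4Y+12,$$
where $Y\ge0$ is a random variable with $\mathbb Ee^{Y/2}\le4$.

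PROOF: (a) Applying (II) to all exponential tilts of the law gives $\mathbb Ee^{\theta\cdot(a-\mathbb Ea)}\le e^{|\theta|^2/2}$. By Jensen's inequality, the shift of the mean is therefore at most $\sqrt{2\ell}$. This suffices if $\ell\ge\log2$.

Otherwise put $\alpha=1-e^{-\ell}$, so that $\alpha\le\min\{\ell,\frac12\}$. Applying the same bound to the complement of $A$ shows that the shift is at most $2\alpha\sqrt{2\log(1/\alpha)}$. Finally, $\alpha\sqrt{\log(1/\alpha)}\le\max\{\alpha,1/k\}\sqrt{\log k}$.

(b) We may suppose that $Pa$ is not constant. Let $\rho$ be the density of $a$. Let $\sigma$ be the density of $Pa$ on its affine hull, which has dimension at most two. Put
$$Y(t)=\log\frac{\sup\sigma}{\sigma(t)},\qquad \mu(t)=\mathbb E[a\mid Pa=t].$$
By (I), $\sqrt{\sigma(t)\sigma(t')}\le\sigma(\frac{t+t'}2)$. Integrating over $t$ and taking the supremum over $t'$ gives $\mathbb Ee^{Y/2}\le4$. In particular $\mathbb EY\le3$.

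For any vector $\theta$,
$$\rho(a)\rho(a')e^{\theta\cdot(a-a')}\le\rho\big(\tfrac{a+a'}2\big)^2e^{\theta\cdot(a-a')-|a-a'|^2/4}\le\rho\big(\tfrac{a+a'}2\big)^2e^{|\theta|^2}.$$
Apply (I) on the parallel slices over $t$, $t'$ and their midpoint, and then Jensen's inequality. The result is
$$\theta\cdot(\mu(t)-\mu(t'))\le|\theta|^2+Y(t)+Y(t').$$
The best choice of $\theta$ gives $|\mu(t)-\mu(t')|^2\le4Y(t)+4Y(t')$. Now average over $t'$. Q.E.D.

**Theorem 9:** There is $c>0$ such that the following holds whenever
$$n^{-1/2}\le\epsilon\le c,\qquad N\le \frac{c\,n}{\epsilon^2\log^3(1/\epsilon)}.$$
Let a method, possibly randomized, make $N$ calls and then name a point. Each call may be an exact search along any line or an evaluation of $f$ at any point. Then there is a strictly convex $(4,9)$-problem, differentiable at its starting point, on which the error exceeds $\epsilon LR$ with probability at least $3/4$.

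PROOF: Put $k=\lfloor(576\epsilon)^{-2}\rfloor$. For small $c$ we have $3\le k\le n/16$. Let $a_1,\dots,a_k$ be independent standard normal vectors with sum $S$, and let
$$f(x)=\max_i\frac{a_i\cdot x}{2\sqrt n}+\frac{|x|^2}{8\sqrt k}.$$
Fix $p_0$ with $|p_0|=k^{-1/2}$. Almost surely $f$ is differentiable there. Replacing the maximum by the mean gives
$$f(x)\ge\frac{S\cdot x}{2k\sqrt n}+\frac{|x|^2}{8\sqrt k}. \tag{9}$$

By (III), with probability at least $7/8$, the matrix with rows $a_i$ has all its singular values between $\frac12\sqrt n$ and $2\sqrt n$. Call $f$ *good* in that case. For good $f$ we have $|a_i|\le2\sqrt n$, $|S|\le2\sqrt{nk}$ and $f(p_0)\le9/(8\sqrt k)$. By (9), the level set of $p_0$ lies in $|x|\le9$. So a good $f$ is a $(4,9)$-problem.

For good $f$, some $x$ with $|x|\le1$ satisfies $a_i\cdot x=-\frac12\sqrt{n/k}$ for all $i$. Hence $f^*\le-1/(8\sqrt k)$. Since $\epsilon LR\le1/(16\sqrt k)$, success requires the named point $\hat x$ to satisfy $f(\hat x)\le-1/(16\sqrt k)$. By (9), this implies
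$$\hat x\ne0,\qquad |S\cdot\hat x|\ge\tfrac13\sqrt{nk}\,|\hat x|. \tag{10}$$
It remains to show that (10) has probability at most $1/8$. For this we may fix the random choices of the method.

*An enlarged answer.* Consider a search of the line $p+\lambda\xi$. An evaluation is treated as the case $\xi=0$. On the line, $f$ is the maximum of $k$ smooth functions $\varphi_l(\lambda)$, one for each $a_l$. Among those active at the minimizer $\lambda^*$, let $i$ have the greatest slope and $j$ the least, with ties going to the smaller index. Let $P$ be the projection onto the span of $p$ and $\xi$.

We reveal $i$, $j$, $Pa_i$ and $Pa_j$. These determine the true answer, because $\max\{\varphi_i,\varphi_j\}$ has the same minimizer and minimum as $f$ on the line.

Given $Pa_i$ and $Pa_j$ consistent with such an answer, the answer occurs exactly when each other index $l$ meets a separate condition. Either $\varphi_l(\lambda^*)$ is below the minimum, or it equals the minimum and $\varphi_l'(\lambda^*)$ lies in a certain interval. An open half-plane together with an interval of its boundary is convex. So the condition confines $a_l$ to a convex set $A_l$. By induction, given all the answers, the $a_l$ are independent and truncated normal.

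*The effect of one call.* Condition on the earlier answers. Let $e^{-\ell_l}$ be the probability of the set $A_l$ under the current law of $a_l$, and put $\Lambda=\sum_{l\ne i,j}\ell_l$. For a given pair $(i,j)$ and given consistent values of $Pa_i$ and $Pa_j$, the answer occurs with probability $e^{-\Lambda}$. Summing over the pairs gives $\mathbb Ee^\Lambda\le k^2$. Hence $\mathbb E\Lambda^2\le C\log^2k$.

By Theorem 8(a), the indices other than $i$ and $j$ together move the conditional mean of $S$ by at most $3\sqrt{\log k}\,(\Lambda+1)$.

Let $Y_l$ be the variable of Theorem 8(b) for $a_l$. Each of $i$ and $j$ moves the mean by at most $(4\max_lY_l+12)^{1/2}$, and $\mathbb E\max_lY_l\le2\log(4k)$. So the whole increment has mean square at most $C\log^3k$.

*Conclusion.* The conditional means of $S$ form a martingale starting at zero. After $N$ calls its mean square length is at most $CN\log^3k$. By (II) and independence, the conditional covariance of $S$ is at most $k$ times the identity. The point $\hat x$ is determined by the answers, so by Markov's inequality (10) has probability at most
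$$\frac{9\,(CN\log^3k+k)}{nk}.$$
This is at most $1/8$ if $c$ is small. Thus with probability at least $3/4$ the function is good and the method fails. Some good function therefore has failure probability at least $3/4$. Q.E.D.

For $\epsilon<n^{-1/2}$ we have not determined the optimal number of searches. A line search procedure cannot, however, guarantee a linear rate, even in the plane.

**Theorem 10:** Let $n=2$ and $p_0=0$. For every line search procedure and every $N$ there is a $(2,4)$-problem, differentiable at $p_0$, on which the error at $p_N$ is at least $1/(400N)$ with probability at least $3/4$.

PROOF: Put $\theta=1/(200N)$. Let $(a,b)$ be a uniformly rotated orthonormal pair, let $\tau$ be uniform on $(0,\theta)$, and take
$$f(x)=|b\cdot x-\tau|+\theta|a\cdot x-1|.$$
Fix the random choices of the procedure, and normalize its directions. With probability at least $0.9$, the first direction has $|b\cdot\xi|\ge0.1$. The first step is then $\lambda=\tau/(b\cdot\xi)$, with $|\lambda|\le10\theta$, and the error is at least $\theta/2$.

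Until another move occurs, the later directions $\xi'$ depend only on $\lambda$. A move requires $|b\cdot\xi'|\le\theta$, and for fixed $\xi'$ this has probability at most $\theta$ when $b$ is uniform. Given $b$, the density of $\tau/(b\cdot\xi)$ is at most $1/\theta$. Integrating over $|\lambda|\le10\theta$ bounds the probability of such a move by $20N\theta=0.1$. The error therefore stays at least $\theta/2$ with probability at least $0.8$ on average over $f$, and hence for some $f$. Q.E.D.

All these results concern exact searches, as do Zangwill's. The moves made by the new procedure may be extremely short, and nothing is claimed about its behaviour under rounding error.
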